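# Limits of Data Informativity Tests under Data Perturbation from Two and Three Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under data perturbation, the systems consistent with an experiment can form a nonconvex set. Kaminaga and Sasahara showed that, for one experiment, a linear matrix inequality (LMI) nevertheless decides informativity for quadratic stabilization exactly. This study determines how far that result extends to several experiments, each with its own positive definite noise energy bound and with no signal-to-noise assumption. We measure the conservatism of a test by the factor it loses in noise amplitude. Let $d=2n+m$, where $n$ and $m$ are the numbers of states and inputs. For two experiments, no polynomial-time test has conservatism $d^{1-\varepsilon}$ for any fixed $\varepsilon>0$, unless P = NP. The exponent is sharp: an approximate matrix S-lemma for two possibly nonconvex constraints gives a polynomial-time LMI test with conservatism $O(d\log d)$. For three experiments, no polynomial-time test has conservatism $2^{d^\nu}$ for any fixed $\nu$, unless P = NP.

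## I. INTRODUCTION

A data set is informative for stabilization when one controller stabilizes every system that could have produced it [1]. With bounded system noise, these systems form a matrix ellipsoid described by a quadratic matrix inequality (QMI). The matrix S-lemma then turns informativity for quadratic stabilization into an LMI [2], [3]. Measurement noise was treated in [4] under a large signal-to-noise ratio (SNR), which keeps the set an ellipsoid. Kaminaga and Sasahara [5] unified the two settings as *data perturbation* and removed the SNR assumption. Their admissible set can be nonconvex and unbounded, yet their LMI remains necessary and sufficient.

These exact results concern one QMI. Data with separate noise bounds lead to an intersection of QMI sets, for which sufficient LMIs with one multiplier per bound are available [4], [6], [7]. The lack of tractable exact conditions for sample-wise bounds is noted in [8], and NP-hardness is known for a different notion, weak informativity under affine priors [9]. The proof in [5] suggests that intersections are especially delicate under data perturbation. It shows that a nonconvex admissible set can never be quadratically stabilized, so nonconvexity only produces negative answers. With a second experiment, two such sets can have a small intersection.

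In this paper, we determine what this costs. Say that a test has conservatism $\kappa$ if it accepts only informative data, and accepts all data that would remain informative with $\kappa$ times the noise amplitude. We assume positive definite energy bounds, and let $\chi\ge1$ measure the mismatch between their shapes (Sec. III-A). The results are as follows, with $\varepsilon\in(0,1)$ and $\nu\geq1$ arbitrary constants.

| Experiments | Attained by an LMI | Impossible in polynomial time unless P = NP |
|---|---|---|
| 1 | $1$, by [5] | none |
| 2 | $O(\min\{d\log d,\ 1+\log\chi\})$ | $\max\{d,\log\chi\}^{1-\varepsilon}$ |
| 3 | $\sqrt{3\chi}$, by pooling the data | $2^{\max\{d^\nu,\ (\log\chi)^{1-\varepsilon}\}}$ |

The lower bounds are our first contribution. They hold even for noise-free trajectories of $x(t+1)=u(t)$. Their closest relatives concern robustness analysis. We borrow the max-cut encoding of Poljak and Rohn [10], and amplify it with chains in the spirit of the sign matrices studied by Rump [11]. Fu [12], strengthening a sublinear-factor result of Toker, showed that the real structured singular value is hard to approximate within any factor. In those problems the number of uncertainty blocks grows with the instance. Here there are only two or three unstructured noise matrices.

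Our second contribution is the upper bound for two experiments. One multiplier per experiment is unboundedly conservative already for $n=3$ (Remark 15), so we add multipliers for *parallel sums* [13] of the two indefinite QMI matrices. For positive definite forms, parallel sums describe the action of operators that are contractive in two Hilbert norms [14], and our Lemma 10 is an indefinite counterpart of that fact. We combine it with Gaussian rounding as in [15], [16].

Sec. II recalls the single-experiment result and two classical tools. Sec. III states the problem and proves the lower bounds, the S-lemma, and the LMI test, in that order. Sec. IV concludes.

### Notation

We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices. For $N\in\mathbb S^d$, we put $N[v]:=v^\top Nv$ and let $\pi(N)$ be the number of positive eigenvalues. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced norm. Logarithms are to base 2. Throughout, $n,m\geq1$ and $d:=2n+m$.

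## II. PRELIMINARIES

### A. Data Informativity with One Experiment

Let $(X_+,X_-,U_-)$ be data from an unknown system $x(t+1)=A_sx(t)+B_su(t)$, and put $\mathbf X:=[X_+^\top\ {-X_-^\top}\ {-U_-^\top}]^\top$. For a system $(A,B)$, write $S:=[I_n\ A\ B]$. The system is consistent with the data under the energy bound $\Theta$ if
$$S\mathbf X=S\Delta\quad\text{for some }\Delta\text{ with }\Delta\Delta^\top\preceq\Theta .$$
This is the data perturbation of [5] with $E=I_d$ and $\hat\Phi=\operatorname{diag}(\Theta,-I)$. As in [4], [5], no further structure is imposed on $\Delta$.

A set of systems is *quadratically stabilizable* if there are $P\succ0$ and $K$ such that $P-(A+BK)P(A+BK)^\top\succ0$ on the whole set. This inequality reads $SMS^\top\succ0$, where
$$M=\operatorname{diag}\left(P,\ -\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top\right).\tag{1}$$
With $L=KP$, the matrix $M$ is the Schur complement of the last diagonal block in
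$$\mathcal M(P,L):=\begin{bmatrix}P&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}.$$

**Proposition 1** ([5, Theorems 9 and 13]). *Let $\Theta\succeq0$ and $G=\mathbf X\mathbf X^\top$. A system is consistent if and only if $S(\Theta-G)S^\top\succeq0$. If the consistent set is nonempty, it is quadratically stabilizable if and only if*
$$\mathcal M(P,L)-\operatorname{diag}(\Theta-G,0)\succeq\operatorname{diag}(\beta I_n,0)$$
*for some $P\succ0$, $L$, and $\beta>0$.*

### B. Properties of Quadratic Forms and Rational Functions

**Proposition 2** (Yuan's lemma [17]). *Let $\Pi_1,\Pi_2$ be real symmetric matrices. If no convex combination of them is negative semidefinite, then $\Pi_1[v]>0$ and $\Pi_2[v]>0$ for some $v$.*

**Proposition 3** (Borwein and Erdélyi [18]). *Let $f$ be a real rational function with $|f|\le1$ on $\mathbb R$. Then $|f'(x)|\le\sum_a 2\operatorname{Im}a/|x-a|^2$ on $\mathbb R$, where $a$ runs over the poles of $f$ in the upper half-plane, with multiplicity.*

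## III. MAIN RESULT

### A. Problem Formulation

Consider $k$ experiments on one system, with data $\mathbf X_i$ and energy bounds $\Theta_i$. Put $G_i:=\mathbf X_i\mathbf X_i^\top$. By Proposition 1, when all noise amplitudes are multiplied by $\kappa\ge1$, the admissible system set is
$$\Sigma(\kappa):=\{(A,B)\mid S(\kappa^2\Theta_i-G_i)S^\top\succeq0,\ i=1,\dots,k\}.$$

**Assumption 4.** Each $\Theta_i$ is positive definite, and $(A_s,B_s)\in\Sigma(1)$.

**Definition 5.** The data are *informative at level $\kappa$* if $\Sigma(\kappa)$ is quadratically stabilizable. A test has *conservatism $\kappa$* if, on inputs satisfying Assumption 4,

1. it accepts only data that are informative at level $1$, and
2. it accepts all data that are informative at level $\kappa$.

Running times refer to rational inputs written in binary. We define the mismatch of the noise bounds as
$$\chi:=\max_{i,j}\ \lambda_{\max}(\Theta_j^{-1}\Theta_i)/\lambda_{\min}(\Theta_j^{-1}\Theta_i).$$

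Pooling gives a baseline. Rescale the experiments so that $\Theta_1\preceq\Theta_i\preceq\chi\Theta_1$, and apply Proposition 1 to $\sum_iG_i$ and $\sum_i\Theta_i$. The pooled admissible set lies between $\Sigma(1)$ and $\Sigma(\sqrt{k\chi})$, so this LMI has conservatism $\sqrt{k\chi}$.

### B. Lower Bounds on Conservatism

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and $\nu\ge1$. Unless P = NP, no polynomial-time test has conservatism*

*(a) $\max\{d,\log\chi\}^{1-\varepsilon}$ for $k=2$, or*

*(b) $2^{\max\{d^\nu,\,(\log\chi)^{1-\varepsilon}\}}$ for $k=3$.*

*This remains true if the data are noise-free trajectories of $x(t+1)=u(t)$, and if acceptance need only guarantee that each system in $\Sigma(1)$ is stabilizable.*

The theorem rests on the following construction.

**Lemma 7.** *Take a simple graph on $r\ge2$ vertices, integers $1\le c\le r^2$ and $\kappa\ge1$, and $k\in\{2,3\}$. There are $k$ rational noise-free trajectories of $x(t+1)=u(t)$ and rational bounds $\Theta_i\succ0$ such that:*

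*(i) if some cut has at least $c$ edges, then $\Sigma(1)$ contains a system that is not stabilizable;*

*(ii) otherwise, $\|A\|\le1/2$ for all $(A,B)\in\Sigma(\kappa)$.*

*For $k=2$, we have $n=64cr^2\kappa$ and $\log\chi=O(n\log r)$, and the construction takes time polynomial in $r$ and $\kappa$. For $k=3$, we have $n=2r^2$ and $\log\chi=O(n\log(r\kappa))$, and it takes time polynomial in $r$ and $\log\kappa$.*

In the proof, $A$ is a linear fractional function of a matrix $\Gamma$. Two experiments with opposite weights force $\Gamma$ to be almost diagonal. A third forces its diagonal entries to be almost equal in pairs.

*Proof.* **Step 1: the graph.** Let $Q$ be the graph Laplacian divided by $4c-2$, and let $\delta:=1/(2c-1)$. Since $Q\succeq0$,
$$\max_{\|s\|_\infty\le1}\|Qs\|_1=\max_{s\in\{\pm1\}^r}Q[s]=\frac{4\cdot\text{(maximum cut)}}{4c-2}.$$
This is at least $1+\delta$ in case (i) and at most $1-\delta$ in case (ii).

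Let $n=r^2h$, with $h$ chosen below. Index the coordinates of $\mathbb R^n$ lexicographically by $(a,b,j)$, where $1\le a,b\le r$ and $0\le j<h$. The coordinates with a given $(a,b)$ form a *chain*. For $y\in\mathbb R^n$, define
$$\sigma_{ab}=\sum_jy_{abj},\qquad \rho_a=\sum_b\sigma_{ab},\qquad z=Q\rho,$$
$$p_{abj}=\frac{z_b-\sigma_{ab}}2+\sum_{l<j}y_{abl}\qquad(0\le j\le h).$$
Define $H\in\mathbb R^{n\times n}$ by $(Hy)_{abj}=p_{abj}$ for $j<h$. The *end values* $p_{ab0}$ and $p_{abh}$ have sum $z_b$ and difference $\sigma_{ab}$. The following fact holds in case (ii).

> $(\ast)$ Suppose that, in each chain, moving one end value by at most $\theta$ makes the product of the end values nonnegative. Then all end values have modulus at most $3r\theta/\delta$.

Indeed, the hypothesis gives $|\sigma_{ab}|\le|z_b|+2\theta$. Hence
$$\|\rho\|_\infty\le\|z\|_1+2r\theta\le(1-\delta)\|\rho\|_\infty+2r\theta .$$
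Thus $|z_b|\le\|\rho\|_\infty\le2r\theta/\delta$, and each end value has modulus at most $|z_b|+\theta$.

**Step 2: the experiments.** Choose the parameters as follows, where $R:=19rg^2/\delta$.

| | $h$ | $g$ | $\ell$ | $\varepsilon_0$ |
|---|---|---|---|---|
| $k=2$ | $64c\kappa$ | $1/4$ | $96r/\delta$ | $(nr)^{-n}\ell^{-n^2}$ |
| $k=3$ | $2$ | $8c\kappa$ | $14gR$ | $1/(20g^2Rn)$ |

In both cases $gh=16c\kappa$. Put $D_1:=\operatorname{diag}(\ell,\ell^2,\dots,\ell^n)$ and $D_2:=D_1^{-1}$. For $k=3$, let $D_3$ be block diagonal with the block $\begin{bmatrix}\ell&-\ell\\0&1\end{bmatrix}$ on each chain.

Experiment $i$ starts at $x(0)=0$ and applies the columns of $D_i^\top$ as inputs, each followed by a zero input. For $w=(\xi,\zeta,\eta)\in\mathbb R^{3n}$, this gives
$$G_i[w]=\|D_i\zeta\|^2+\|D_i(\xi-\eta)\|^2.\tag{2}$$
Define the noise bounds by
$$\Theta_i[w]:=\frac{g^2\|D_i(\varepsilon_0\xi+H\zeta)\|^2+G_i[w]}{2\kappa^2}.\tag{3}$$
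They are positive definite. Since $\|D_i^{\pm1}\|\le\ell^n$, we have $\chi\le\ell^{8n}$. The claims on size and running time follow. Note that $\operatorname{im}S^\top$ consists of the vectors with $\zeta=A^\top\xi$ and $\eta=B^\top\xi$.

**Step 3: proof of (i).** Take $s\in\{\pm1\}^r$ with $\|Qs\|_1\ge1+\delta$. Set $z=Qs$ and $\sigma_{ab}=s_a|z_b|/\|z\|_1$.

If $z_b\ne0$, the ratio $(z_b+\sigma_{ab})/(z_b-\sigma_{ab})$ lies in $[1/(4c),4c]$. It therefore equals $(1+\gamma_{ab})^h$ for some $\gamma_{ab}$ with $|\gamma_{ab}|\le(4c)^{1/h}-1\le4c/h$. If $z_b=0$, put $\gamma_{ab}=0$. The vector
$$y_{abj}:=\gamma_{ab}(1+\gamma_{ab})^j(z_b-\sigma_{ab})/2$$
reproduces these $\sigma$ and $z$ in Step 1, with $\rho=s$. Thus $y\neq0$ and $y=\Gamma_0Hy$, where $\Gamma_0$ is diagonal with value $\gamma_{ab}$ on chain $(a,b)$.

The polynomial $\det(I+t\Gamma_0-H\Gamma_0)$ in $t$ is nonzero, because its leading coefficient is the product of the nonzero diagonal entries of $\Gamma_0$. Choose $t\in(0,\varepsilon_0]$ that is not a root and satisfies $t\|\Gamma_0\|\le1/2$. Put $\Gamma:=\Gamma_0(I+t\Gamma_0)^{-1}$. Then $I-H\Gamma$ is invertible, $\|\Gamma\|\le8c/h=g/(2\kappa)$, and $\Gamma$ commutes with every $D_i$. Define
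$$A^\top:=\varepsilon_0\Gamma(I-H\Gamma)^{-1},\qquad B:=I-(t/\varepsilon_0)A.$$

For $w\in\operatorname{im}S^\top$ and $v=\varepsilon_0\xi+H\zeta$, we have $\zeta=\Gamma v$ and $\xi-\eta=(t/\varepsilon_0)\zeta$. Therefore
$$G_i[w]\le2\|\Gamma\|^2\|D_iv\|^2\le\Theta_i[w],$$
so $(A,B)\in\Sigma(1)$.

The vector $v_0=(I+t\Gamma_0)Hy$ satisfies $\Gamma v_0=y$ and $(I-H\Gamma)v_0=ty$. Hence $A^\top y=(\varepsilon_0/t)y$ and $B^\top y=0$. The eigenvalue $\varepsilon_0/t\ge1$ is uncontrollable, which proves (i).

**Step 4: the shape of $\Sigma(\kappa)$.** Let $(A,B)\in\Sigma(\kappa)$. By (2) and (3),
$$\|D_iA^\top\xi\|\le g\|D_i(\varepsilon_0I+HA^\top)\xi\|\quad\text{for all }\xi.$$
If the right side vanishes, then $A^\top\xi=0$ and hence $\xi=0$. So $\Gamma:=A^\top(\varepsilon_0I+HA^\top)^{-1}$ is well defined, and
$$(I-\Gamma H)A^\top=\varepsilon_0\Gamma,\qquad\|D_i\Gamma D_i^{-1}\|\le g.\tag{4}$$
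The cases $i=1,2$ give
$$|\Gamma_{\iota\iota'}|\le g\,\ell^{-|\iota-\iota'|}\qquad(1\le\iota,\iota'\le n).\tag{5}$$
Every matrix satisfying (5) has $\|\Gamma\|\le2g$ and $\|\Gamma\|_\infty\le2g$.

**Step 5: proof of (ii) for $k=2$.** We first show that $I-\Gamma H$ is invertible for every $\Gamma$ in the box (5). Let $y=\Gamma Hy$, and put $\vartheta:=\delta/(4r)=24/\ell$. If $|(Hy)_\iota|\le u$ and $|(Hy)_{\iota'}|\le2^{|\iota-\iota'|}u/\vartheta$ for all $\iota'$, then
$$|y_\iota|\le\frac u4\Big(1+\frac2\vartheta\sum_{l\ge1}(2/\ell)^l\Big)\le\frac u3.\tag{6}$$

Let $\omega_j:=2^{\min(j,h-j)}$ and $\mu:=\max|p_{abj}|/\omega_j$, taken over all chains and $0\le j\le h$. Suppose $\mu>0$. The weights of consecutive coordinates differ by a factor of at most 2, also between chains. So (6) gives $|y_{abj}|\le\mu\omega_j/3$. Consequently,
$$|p_{abj}|\le\tfrac43\mu\omega_{j-1}<\mu\omega_j\quad(0<j\le h/2),$$
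$$|p_{abj}|\le\mu\omega_{j+1}+\tfrac13\mu\omega_j<\mu\omega_j\quad(h/2<j<h).$$
Thus $\mu$ is the largest modulus of an end value.

Consider a chain whose end values both exceed $\vartheta\mu$ in modulus, and drop the subscripts $a,b$. Put
$$\bar p_j:=\max_{0\le l\le h}2^{-|j-l|}|p_l|>0.$$
Counting positions from the start of this chain, an entry of $Hy$ at position $-l$ or $h+l$, $l\geq0$, has modulus at most $2^l\mu$. Also $\vartheta\mu\le\min(2^j,2^{h-j})\bar p_j$. Hence (6) applies with $u=\bar p_j$, and $|p_{j+1}-p_j|\le\bar p_j/3$ for $j<h$.

Suppose the maximum defining $\bar p_j$ is attained at $l\ne j$, and let $l'$ be the neighbor of $l$ in the direction of $j$. The inequality $\bar p_i\le2^{|i-j|}\bar p_j$ gives $\bar p_l\le|p_l|$ and $\bar p_{l'}\le|p_l|/2$. Then
$$|p_l|\le|p_{l'}|+|p_l|/3\le\tfrac56|p_l|,$$
which is impossible. So $\bar p_j=|p_j|$ for all $j$. It follows that $|p_{j+1}-p_j|\le|p_j|/3$, and the two end values have the same sign.

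Every chain therefore satisfies the hypothesis of $(\ast)$ with $\theta=\vartheta\mu$. This gives $\mu\le3\mu/4$, a contradiction. Hence $Hy=0$ and $y=0$.

It follows that $\det(I-\Gamma H)>0$ on the box. This determinant is affine in each entry of $\Gamma$, so its minimum is attained at a vertex. The entries of $H$ lie in $(8c-4)^{-1}\mathbb Z$ and have modulus at most $r$. Since $4(8c-4)$ divides $\ell$, the matrix $\ell^n\Gamma H$ is integral at every vertex. Hence $\det(I-\Gamma H)\ge\ell^{-n^2}$ on the box.

Together with $\|I-\Gamma H\|\le nr$, this gives $\|(I-\Gamma H)^{-1}\|\le1/\varepsilon_0$. Now (4) yields $\|A\|\le\|\Gamma\|\le1/2$.

**Step 6: proof of (ii) for $k=3$.** Let $v$ be the indicator vector of a chain. Then $\|D_3v\|=1$, so (4) gives $|(\Gamma v)_{ab0}-(\Gamma v)_{ab1}|\le g/\ell$. By (5), the two diagonal entries of $\Gamma$ on this chain differ by at most $3g/\ell$. Call the first one $\gamma_{ab}$, and let $\bar\Gamma$ be diagonal with value $\gamma_{ab}$ on chain $(a,b)$. Then $\|\Gamma-\bar\Gamma\|_\infty\le7g/\ell$.

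For $y=A^\top\xi$, (4) gives $y=\bar\Gamma Hy+e$ with
$$\|e\|_\infty\le(7g/\ell)\|Hy\|_\infty+2g\varepsilon_0\|\xi\|_\infty.\tag{7}$$
In each chain $p_{j+1}=(1+\gamma_{ab})p_j+e_j$, so
$$|p_2-(1+\gamma_{ab})^2p_0|\le3g\|e\|_\infty .$$
The square is nonnegative however large $\gamma_{ab}$ is. Hence $(\ast)$ applies and gives $|p_0|\le9rg\|e\|_\infty/\delta$. Since $|p_1|\le2g|p_0|+\|e\|_\infty$, we get $\|Hy\|_\infty\le R\|e\|_\infty$.

With (7) and $\ell=14gR$, this yields $\|Hy\|_\infty\le4gR\varepsilon_0\|\xi\|_\infty$. Finally,
$$\|y\|_\infty=\|\Gamma(\varepsilon_0\xi+Hy)\|_\infty\le10g^2R\varepsilon_0\|\xi\|_\infty=\|\xi\|_\infty/(2n),$$
so $\|A\|\le1/2$. $\square$

*Proof of Theorem 6.* Fix an integer $q>2\nu$ with $(q+5)(1-\varepsilon)<q$. For $k=2$, apply Lemma 7 with $\kappa=r^q$, so that $\max\{d,\log\chi\}=O(r^{q+5})$. For $k=3$, apply it with $\kappa=2^{r^q}$, so that $d=6r^2$ and $\log\chi=O(r^{q+2})$.

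Both constructions take time polynomial in $r$. For large $r$, the stated conservatism is at most $\kappa$. The test must reject in case (i). It must accept in case (ii), where $P=I$ and $K=0$ work on $\Sigma(\kappa)$. It would therefore decide the NP-complete maximum cut problem for simple graphs [19]. $\square$

**Remark 8.** For $k=2$, both experiments have low SNR. Let $\zeta$ be the unit vector at $(1,1,0)$ for $i=1$, and at $(1,2,h-1)$ for $i=2$. The entry of $H\zeta$ at the opposite end of that chain has modulus at least $1/2$. So $\|D_iH\zeta\|\ge\frac12\ell^{h-1}\|D_i\zeta\|$, and $(\Theta_i-G_i)[(0,\zeta,0)]>0$. By Proposition 1, neither experiment is informative alone, although in case (ii) the pair is informative at level $\kappa$.

### C. Matrix S-Lemma for Two Experiments

From now on, $k=2$ and Assumption 4 holds. Put
$$N_i:=2\Theta_i-G_i,\qquad S_s:=[I\ A_s\ B_s],\qquad W_s:=\operatorname{im}S_s^\top.$$
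Both $N_i$ are positive definite on $W_s$. This subspace is used only in the proofs.

Among the numbers $2^j$, $j\in\mathbb Z$, let $\tau_-$ be the largest with $\tau_-\Theta_2\preceq\Theta_1$, and $\tau_+$ the smallest with $\tau_+\Theta_2\succeq\Theta_1$. Define
$$\mathcal T:=\{\tau=2^j\in[\tau_-,\tau_+]\mid N_1+\tau N_2\text{ has exactly }d-n\text{ negative eigenvalues}\}.$$
Then $|\mathcal T|\le\log\chi+3$. For $\tau\in\mathcal T$, the matrix $N_1+\tau N_2$ is invertible and has exactly $n$ positive eigenvalues. Whenever it is invertible, define the parallel sum
$$F_\tau:=N_1-N_1(N_1+\tau N_2)^{-1}N_1.$$
Let $\mathcal F$ be the cone of matrices
$$F=\alpha_1N_1+\alpha_2N_2+\sum_{\tau\in\mathcal T}\gamma_\tau F_\tau,\qquad\alpha_i,\gamma_\tau\ge0.$$

**Theorem 9** (Approximate matrix S-lemma for two QMIs). *There is an absolute constant $C\geq1$ with the following property. Let $k=2$, let Assumption 4 hold, let $M\in\mathbb S^d$, and put*
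$$\kappa_0:=C\min\{d\log d,\ 1+\log\chi\}.$$

*(a) If $M\succ F$ for some $F\in\mathcal F$, then $SMS^\top\succ0$ on $\Sigma(1)$.*

*(b) If $SMS^\top\succeq0$ on $\Sigma(\kappa_0)$ and $M$ has a negative eigenvalue, then $M\succ F$ for some $F\in\mathcal F$.*

To prove this, we pass from systems to vectors. Let $\mathcal C(\kappa)$ be the set of nonzero vectors that lie in some $n$-dimensional subspace on which both matrices $\kappa^2\Theta_i-G_i$ are positive definite.

Positive definiteness survives small changes of a basis matrix, so $\mathcal C(\kappa)$ is open. An arbitrarily small change makes the top $n\times n$ block of that matrix invertible, and then the subspace has the form $\operatorname{im}S^\top$. Consequently,
$$SMS^\top\succeq0\text{ on }\Sigma(\kappa)\ \Longrightarrow\ M[w]\ge0\text{ on }\mathcal C(\kappa).\tag{8}$$

The next lemma describes such sets exactly. For $w\neq0$, let
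$$V_w:=\{(v_1,v_2)\in\mathbb R^d\times\mathbb R^d\mid v_1-v_2\in\mathbb Rw\}.$$

**Lemma 10.** *Let $\Pi_1,\Pi_2\in\mathbb S^d$ satisfy $\pi(\Pi_i)\ge n$ and $\Pi_i[w]>0$. Then $w$ lies in an $n$-dimensional subspace on which both are positive definite if and only if, for each $\tau>0$, $\operatorname{diag}(\Pi_1,\tau\Pi_2)$ is positive definite on some $(n+1)$-dimensional subspace of $V_w$.*

*Proof.* If $W$ is such an $n$-dimensional subspace, use $V_w\cap(W\times W)$.

Conversely, write the elements of $V_w$ as $(v+s_1w,v+s_2w)$ with $v\perp w$. Completing the square gives
$$\Pi_i[v+s_iw]=\Pi_i'[v]+\Pi_i[w]\big(s_i+w^\top\Pi_iv/\Pi_i[w]\big)^2$$
for quadratic forms $\Pi_i'$ on $w^\perp$. The hypotheses give $\pi(\Pi_i')\ge n-1$, and $\pi(\Pi_1'+\tau\Pi_2')\ge n-1$ for all $\tau>0$. By Lemma 16 in the Appendix, both $\Pi_i'$ are positive definite on a common subspace of dimension $n-1$. Adjoin $w$ to that subspace. $\square$

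Put $\hat\Theta_\tau:=\operatorname{diag}(\Theta_1,\tau\Theta_2)$, $\hat G_\tau:=\operatorname{diag}(G_1,\tau G_2)$, and $\hat N_\tau:=2\hat\Theta_\tau-\hat G_\tau$. When $N_1+\tau N_2$ is invertible, let
$$J:=(N_1+\tau N_2)^{-1}N_1,\qquad \hat w:=(w-Jw,-Jw).$$
Every element of $V_w$ is uniquely of the form $(v,v)+s\hat w$, and direct expansion gives
$$\hat N_\tau[(v,v)+s\hat w]=(N_1+\tau N_2)[v]+s^2F_\tau[w].\tag{9}$$

**Lemma 11.** *Let $\tau\in\mathcal T$ and $\varsigma_\tau:=\lambda_{\min}(\hat\Theta_\tau)/3$. If $(A,B)\in\Sigma(1)$ and $w\in W:=\operatorname{im}S^\top$, then $F_\tau[w]\ge\varsigma_\tau\|w\|^2$.*

*Proof.* Let $w\ne0$. On $W\times W$, the form $\hat N_\tau$ dominates $\hat\Theta_\tau$. Hence $\hat N_\tau[(v_1,v_2)]-\varsigma_\tau\|v_1-v_2\|^2$ is positive definite there, and has at least $n+1$ positive eigenvalues on $V_w$. By (9), on $V_w$ it equals
$$(N_1+\tau N_2)[v]+s^2(F_\tau[w]-\varsigma_\tau\|w\|^2).$$
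The first term supplies only $n$ positive eigenvalues, so the coefficient of $s^2$ is positive. $\square$

We next bound $F_\tau$ by a difference of positive semidefinite forms. Let $w'$ be the component of $\hat w$ that is $\hat\Theta_\tau$-orthogonal to $\hat W_s:=\{(v,v)\mid v\in W_s\}$. It depends linearly on $w$, and it is nonzero for $w\neq0$. Define
$$\Phi_\tau[w]:=\hat\Theta_\tau[w'],\qquad\Psi_\tau[w]:=\hat G_\tau[w'].$$
Then $\Phi_\tau\succ0$ and $\Psi_\tau\succeq0$. Since $w'=\hat w+(v,v)$ for some $v\in W_s$, (9) gives
$$2\Phi_\tau-\Psi_\tau\succeq F_\tau.\tag{10}$$

**Lemma 12.** *Let $\mu\ge1$ and $w\ne0$. If*
$$G_i[w]\le\mu\Theta_i[w]\ \ (i=1,2),\qquad\Psi_\tau[w]\le\mu\Phi_\tau[w]\ \ (\tau\in\mathcal T),\tag{11}$$
*then $w\in\mathcal C(3\sqrt\mu)$.*

*Proof.* We apply Lemma 10 to $\Pi_i=9\mu\Theta_i-G_i$, which are positive at $w$ and positive definite on $W_s$. It suffices to find, for each $\tau>0$, an $(n+1)$-dimensional subspace of $V_w$ on which $\hat G_\tau\le(4\mu+3)\hat\Theta_\tau$.

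First, let $\tau\ge\tau_+$, and use $\{(v+sw,v)\mid v\in W_s,\ s\in\mathbb R\}$. There,
$$G_1[v+sw]\le2\Theta_1[v]+2\mu\Theta_1[sw]\le4\mu\Theta_1[v+sw]+(4\mu+2)\Theta_1[v].$$
The bound follows from $\Theta_1\preceq\tau\Theta_2$ and $G_2[v]\le\Theta_2[v]$. The case $\tau\le\tau_-$ is symmetric.

Next, let $\tau\in\mathcal T$, and use $\hat W_s+\mathbb Rw'$. For $\hat v\in\hat W_s$, the Cauchy–Schwarz inequality and orthogonality give
$$\hat G_\tau[\hat v+sw']\le\Big(\hat\Theta_\tau[\hat v]^{1/2}+\sqrt\mu\,\hat\Theta_\tau[sw']^{1/2}\Big)^2\le(1+\mu)\hat\Theta_\tau[\hat v+sw'].$$

If $\tau=2^j\in[\tau_-,\tau_+]$ is not in $\mathcal T$, then $N_1+\tau N_2$ is positive semidefinite on some $(n+1)$-dimensional subspace. The corresponding pairs $(v,v)$ satisfy $\hat G_\tau\le2\hat\Theta_\tau\le(1+\mu)\hat\Theta_\tau$.

Finally, for $\tau\le\tau'\le2\tau$ we have $\hat G_{\tau'}\preceq2\hat G_\tau$ and $\hat\Theta_{\tau'}\succeq\hat\Theta_\tau$. This covers all remaining values with the factor $2(1+\mu)$. $\square$

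**Lemma 13.** *Let $Y\succeq0$ be nonzero, with $\operatorname{tr}(FY)\ge0$ for all $F\in\mathcal F$. Let $w=Y^{1/2}\mathbf g$, where $\mathbf g$ is standard Gaussian. If the absolute constant $C$ is large enough, then $w\in\mathcal C(\kappa_0)$ with probability greater than $59/60$.*

*Proof.* Almost surely $w\neq0$. By the hypothesis and (10),
$$\operatorname{tr}(G_iY)\le2\operatorname{tr}(\Theta_iY),\qquad\operatorname{tr}(\Psi_\tau Y)\le2\operatorname{tr}(\Phi_\tau Y)\quad(\tau\in\mathcal T).\tag{12}$$
By Lemma 17(a), each inequality in (11) with $\mu=2\lambda$ fails with probability at most $2/\sqrt\lambda$. Take $\sqrt\lambda=121(|\mathcal T|+2)$. A union bound and Lemma 12 prove the claim at a level $O(|\mathcal T|+1)=O(1+\log\chi)$.

It remains to reach the level $O(d\log d)$, and we may assume $\mathcal T\neq\emptyset$. We show that only $O(d\log d)$ values of $\tau$ need to enter the union bound.

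The map $w\mapsto w'$ is rational in $\tau$, with denominator
$$\det(N_1+\tau N_2)\det\big(S_s(\Theta_1+\tau\Theta_2)S_s^\top\big)$$
and numerator of degree at most $d+n$. Multiplied by the square of this denominator, $\Phi_\tau$ and $\Psi_\tau$ become matrix polynomials of degree at most $2(d+n)+1\le3d$. These polynomials are positive semidefinite for $\tau\ge0$.

Let $\bar\Phi(\tau)$ and $\bar\Psi(\tau)$ be $Y^{1/2}\Phi_\tau Y^{1/2}$ and $Y^{1/2}\Psi_\tau Y^{1/2}$, divided by their traces and extended by continuity. If the second matrix vanishes identically, put $\bar\Psi=0$. Define
$$a_j:=\bar\Phi(2^j)[\mathbf g],\qquad b_j:=\bar\Psi(2^j)[\mathbf g].$$
Set $q:=\lceil8\log d\rceil+64$ and $\sqrt\lambda:=4000dq$. Then $192d^2\lambda\le2^{32}d^4q^2\le2^q$.

Apply Lemma 18 to both polynomials. It splits $\mathbb Z$ into at most $6d(4q+2)+1$ intervals, independent of $\mathbf g$, on each of which $a_j$ and $b_j$ vary by at most $48d2^{-q}\|\mathbf g\|^2$. Choose an index $j^*$ in each interval, and require
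$$b_{j^*}+\|\mathbf g\|^2/d\le2\lambda a_{j^*}.\tag{13}$$
Also require $G_i[w]\le2\lambda\Theta_i[w]$ for $i=1,2$. These are at most $25dq$ conditions. By Lemma 17(a), each fails with probability at most $2/\sqrt\lambda$. So all of them hold with probability at least $79/80$.

Under (13), the variation on the interval is at most $96d^2\lambda2^{-q}a_{j^*}\le a_{j^*}/2$. Hence $b_j\le(4\lambda+1)a_j$ for every $j\in\mathbb Z$. By (12), condition (11) holds with $\mu=8\lambda+2$. Lemma 12 now gives the level $3\sqrt\mu=O(d\log d)$. $\square$

*Proof of Theorem 9.* For $(A,B)\in\Sigma(1)$, every $F\in\mathcal F$ is nonnegative on $\operatorname{im}S^\top$ by Lemma 11. This proves (a).

For (b), (8) gives $M[w]\ge0$ on the open set $\mathcal C(\kappa_0)$. A zero in this set would be a local minimum of the quadratic form, which would force $M\succeq0$. So $M[w]>0$ on $\mathcal C(\kappa_0)$.

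Suppose no $F\in\mathcal F$ satisfies $M\succ F$. Separating $M-\mathcal F$ from the open cone of positive definite matrices gives a nonzero $Y\succeq0$ with $\operatorname{tr}(MY)\le0$ and $\operatorname{tr}(FY)\ge0$ on $\mathcal F$. For $w=Y^{1/2}\mathbf g$, Lemma 17(b) gives $M[w]\le0$ with probability at least $1/60$. By Lemma 13, some such $w$ lies in $\mathcal C(\kappa_0)$, a contradiction. $\square$

### D. Data Informativity with Two Experiments

The following result shows that the exponent in Theorem 6(a) is sharp, both in $d$ and in $\log\chi$.

**Theorem 14.** *Let $k=2$ and let Assumption 4 hold. Consider the LMI*
$$\mathcal M(P,L)-\operatorname{diag}\Big(\alpha_1N_1+\alpha_2N_2+\sum_{\tau\in\mathcal T}\gamma_\tau F_\tau,\ 0\Big)\succ0\tag{14}$$
*in $P\in\mathbb S^n$, $L$, and $\alpha_i,\gamma_\tau\ge0$. If it is feasible, then $K=LP^{-1}$ quadratically stabilizes $\Sigma(1)$. If the data are informative at level $2\kappa_0$, then it is feasible, and for rational data a solution can be found in polynomial time. In particular, there is a polynomial-time test with conservatism $O(\min\{d\log d,\ 1+\log\chi\})$.*

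*Proof.* By a Schur complement, (14) is equivalent to $P\succ0$ and $M\succ F$, with $M$ as in (1) and $F\in\mathcal F$. The first claim follows from Theorem 9(a).

Now let $(P,K)$ work on $\Sigma(2\kappa_0)$, and scale $P$ so that $\|M\|=1$. The lower block of (1) has norm at least $\|P\|$, so $M[e]=-1$ for some unit vector $e$. Put
$$\varrho:=\min_i\frac{\lambda_{\min}(\Theta_i)}{2\|4\kappa_0^2\Theta_i-G_i\|}.$$

Take $(A,B)\in\Sigma(\kappa_0)$ and a unit vector $w\in W:=\operatorname{im}S^\top$. On unit vectors of $W$, the form $4\kappa_0^2\Theta_i-G_i$ is at least $3\lambda_{\min}(\Theta_i)$. Hence $\varrho\le1/6$, and this form stays positive definite on $(I\pm\varrho ew^\top)W$. Thus $w\pm\varrho e\in\mathcal C(2\kappa_0)$.

By (8), $M[w\pm\varrho e]\ge0$, and averaging gives $M[w]\ge\varrho^2$. Theorem 9(b), applied to $M-\varrho^2I$, yields $F\in\mathcal F$ with $M-F\succ\varrho^2I$. So (14) is feasible.

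This solution is well conditioned. We have $\|P\|,\|L\|\le1$, since both occur as blocks of $M$. Evaluation on $W_s$ gives $P\succeq\varrho^2I$ and, with Lemma 11, $\alpha_i\le1/\lambda_{\min}(\Theta_i)$ and $\gamma_\tau\le1/\varsigma_\tau$. Since $\|K\|\le\varrho^{-2}$, the left side of (14) is at least $\varrho^2(1+\varrho^{-2})^{-2}I$.

The set $\mathcal T$ and the matrices $F_\tau$ are computable in polynomial time. The feasible set therefore contains a ball of radius $2^{-b}$ inside the ball of radius $2^b$ about the origin, where $b$ is polynomial in the input length. Symmetric Gaussian elimination provides an exact separation oracle, so the ellipsoid method [20] finds a feasible point in polynomial time. The test runs for that many steps and accepts only if it finds one. $\square$

**Remark 15.** One multiplier per experiment does not give any bound in terms of $d$. Take $n=m=3$, $\ell\ge10$, and the two experiments in (2). Set
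$$\Theta_i[w]=2\ell^{-2}\big(\|D_iT\xi\|^2+G_i[w]\big),\qquad T\xi=(\xi_1+\xi_2,\ \xi_2,\ \xi_2+\xi_3).$$
On $\Sigma(\ell/10)$, the matrix $\Gamma=A^\top T^{-1}$ satisfies (5) with $g=1/7$. So $\|A\|\le2\sqrt5/7<1$, and the data are informative at level $\ell/10$.

However, $w=(e_2,e_2,0)$, with $e_2$ the second unit vector, satisfies $(\Theta_i-G_i)[w]\ge0$ for both $i$. It also satisfies $M[w]=0$ for all $P$ and $K$. Hence the usual condition $M-\sum_i\alpha_i(\Theta_i-G_i)\succeq\operatorname{diag}(\beta I_n,0)$, with $\alpha_i\geq0$ and $\beta>0$, is infeasible.

## IV. CONCLUSION AND FUTURE WORK

For positive definite energy bounds, and unless P = NP, an exact and efficient informativity test without an SNR assumption cannot be extended beyond one experiment. With two experiments, the best polynomial-time conservatism has exponent one in both $d$ and $\log\chi$, and an LMI built from parallel sums attains this exponent. With three, even a factor $2^{d^\nu}$ is unattainable.

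Our hard instances have as many inputs as states, and the constant in the upper bound has not been optimized. Natural next steps are lower bounds for a single input, upper bounds for singular noise bounds, and removal of the factor $\log d$.

## Appendix

The first lemma is a real analogue of the description of higher-rank numerical ranges by Li and Sze [21]. We include a proof and claim no novelty for it.

**Lemma 16.** *Let $\Pi_1,\Pi_2$ be real symmetric, with $\pi((1-t)\Pi_1+t\Pi_2)\ge q$ for all $t\in[0,1]$. Then both are positive definite on a common subspace of dimension $q$.*

*Proof.* By compactness, the hypothesis survives small perturbations. Replacing each $\Pi_i$ by a nearby generic matrix below it in the semidefinite order, we may assume that both are invertible and that $\Pi_1^{-1}\Pi_2$ has simple eigenvalues. The space then splits into real invariant lines and planes, which are mutually orthogonal for both forms.

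On each plane, every nontrivial real combination of the two forms is nonsingular. Its inertia therefore equals that of its negative, so it has exactly one positive eigenvalue. On each line, the set of $t$ at which the combination is positive is empty, $[0,1]$, $[0,a)$, or $(b,1]$, with $0<a,b<1$.

Let $q_0$ count the planes and the lines of type $[0,1]$, and put $q':=\max(q-q_0,0)$. Order the other endpoints as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis at $t=0,1$ shows that each list has at least $q'$ entries.

For $1\le j\le q'$, we have $b_{q'+1-j}<a_j$. Otherwise, at $t=a_j$ there would be at most $q_0+(j-1)+(q'-j)<q$ positive eigenvalues. Merge the two lines belonging to each such pair.

We now have at least $q$ mutually orthogonal subspaces, on each of which no convex combination is negative semidefinite. By Proposition 2, each contains a vector that is positive for both forms. Take the span of $q$ such vectors. $\square$

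Estimates of the next kind appear in [15], [16].

**Lemma 17.** *Let $\mathbf g$ be standard Gaussian.*

*(a) If $\Phi,\Psi\succeq0$, $\Phi\neq0$, $\operatorname{tr}\Psi\le\operatorname{tr}\Phi$, and $\lambda>0$, then $\Pr(\Psi[\mathbf g]\ge\lambda\Phi[\mathbf g])\le2/\sqrt\lambda$.*

*(b) If $M$ is symmetric and $\operatorname{tr}M\le0$, then $\Pr(M[\mathbf g]\le0)\ge1/60$.*

*Proof.* (a) Normalize so that $\operatorname{tr}\Phi=1$, and put $Z=I-\Psi/2$. Then $0\prec Z\preceq I$ and $\det Z\ge1/2$. The probability is at most
$$\mathbb E\exp\big((\Psi-\lambda\Phi)[\mathbf g]/4\big)=\det(Z+\lambda\Phi/2)^{-1/2}.$$
The determinant is at least $\det Z\cdot\frac\lambda2\operatorname{tr}(Z^{-1}\Phi)\ge\lambda/4$.

(b) We may assume $M\ne0$. Let $\lambda_i$ be its eigenvalues, and put $X=M[\mathbf g]-\operatorname{tr}M$. Then
$$s^2:=\mathbb EX^2=2\sum\lambda_i^2,\qquad \mathbb EX^4=3s^4+48\sum\lambda_i^4\le15s^4.$$
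Hölder's inequality gives $\mathbb E|X|\ge s/\sqrt{15}$. Since $\mathbb EX=0$, we also have $\mathbb E|X|\le2s\Pr(X<0)^{1/2}$. So $\Pr(X<0)\ge1/60$. $\square$

**Lemma 18.** *Let $\Phi(\tau)$ be a nonzero real symmetric matrix polynomial of degree at most $D$, positive semidefinite for $\tau\ge0$. Then $\bar\Phi=\Phi/\operatorname{tr}\Phi$ extends continuously to $[0,\infty)$. For each integer $q\ge1$, there is $\mathcal K\subset\mathbb Z$ with $|\mathcal K|\le D(4q+2)$ such that, for all $v$,*
$$\sum_{j\notin\mathcal K}\big|\bar\Phi(2^{j+1})[v]-\bar\Phi(2^j)[v]\big|\le16D2^{-q}\|v\|^2.$$

*Proof.* Let $\|v\|=1$. The rational function $f(x)=\bar\Phi(x^2)[v]$ takes values in $[0,1]$ on $\mathbb R$, so it has no real poles. Its poles in the upper half-plane are among the zeros $a$ of $\operatorname{tr}\Phi(x^2)$ there. These zeros number at most $D$, with multiplicity, and do not depend on $v$.

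Let $\mathcal K$ consist of those $j$ for which $[2^{j/2},2^{(j+1)/2}]$ meets $I_a:=[2^{-q}|a|,2^q|a|]$ for some $a$. Each $a$ contributes at most $4q+2$ indices. For positive $x\notin I_a$, we have $|x-a|\ge\max(x,|a|)/2$, and therefore
$$\int_{(0,\infty)\setminus I_a}\frac{2\operatorname{Im}a}{|x-a|^2}\,dx\le16\cdot2^{-q}.$$
Integrating the bound of Proposition 3 over the intervals with $j\notin\mathcal K$ proves the claim. $\square$
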